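# Stable sampling of graph signals with local aggregations at a single node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marques, Segarra, Leus and Ribeiro showed that $K$ successive aggregations at one node determine a graph signal with $K$ active frequencies, provided that two spectral conditions hold. For Hermitian shifts, their scheme amplifies observation noise exponentially in $K$. This paper shows that designing the aggregation weights removes both the conditions and the exponential loss. The graph, the node, the signal space and the number of samples stay the same. For every $K$-dimensional signal space, $K$ consecutive samples achieve a normalized mean square error of at most $(1+\varepsilon)K^2$, whatever the number $N$ of nodes. On sparse graphs this is optimal up to a logarithmic factor. A second design serves all signal spaces at once. It uses only weights of modulus one and samples among the first $N$ aggregations, and its error is polynomial in $N$ even when every message is perturbed. Guarantees are also given for an unknown frequency support.

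## I. Introduction

A bandlimited graph signal has few degrees of freedom, so few measurements should suffice to recover it. Selection sampling reads the signal at several nodes [2]. Aggregation sampling, introduced by Marques, Segarra, Leus and Ribeiro [1], reads one node while a local operator is applied repeatedly. Their main result [1, Prop. 1] recovers a signal with $K$ known frequencies from $K$ samples. It requires the active eigenvalues to be distinct and the active eigenvectors to be nonzero at the sampling node. Under similar conditions on all frequencies, $2K$ samples suffice when the support is unknown [1, Prop. 2].

Exact recovery has since been characterized for several nodes [3], [4]. Generic weights are known to make a connected network observable from one node [5], [6]. Noise has remained an obstacle. Hermitian Krylov matrices are exponentially ill-conditioned [7], related bounds limit the control of networks [8], and recent experiments with a single node show poor conditioning [9]. The stable schemes in [10], [11] measure at many nodes, and the stable single-orbit constructions in [9] use operators that are not local. Weights can be optimized numerically [12], but we know of no earlier polynomial error bound for one node on an arbitrary graph.

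This paper obtains such bounds by letting the operator used for aggregation differ from the one that defines the frequencies. It is still a time-invariant shift on the given graph, with complex weights. Proposition 2 reduces the error from exponential, or infinite, to $(1+\varepsilon)K^2$, after a polynomial waiting time. Proposition 3 gives a nearly matching lower bound. Proposition 4 removes the waiting time and tolerates noise inside the network, at the price of an error polynomial in $N$. Proposition 5 removes the spectral conditions for unknown supports and gives a guarantee for $1$-norm recovery.

Section II sets up the model. Sections III and IV present the two designs, Section V treats unknown supports, and Section VI concludes.

**Notation:** The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The canonical vectors are $\mathbf e_v$, the unitary Fourier matrix of order $n$ is $\mathbf F_n$, and $\mathrm j=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

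## II. Aggregation sampling in the presence of noise

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph with $N\ge2$ nodes. A *shift* is a matrix $\mathbf T\in\mathbb C^{N\times N}$ with $T_{uv}=0$ unless $u=v$ or $(v,u)\in\mathcal E$. Fix a sampling node $i$. The only assumption on the graph is that every node has a directed path to $i$. Let $R$ be the largest hop distance to $i$.

Signals lie in the range of an $N\times K$ matrix $\mathbf U$ with orthonormal columns. In the bandlimited model, this range is spanned by $K$ eigenvectors of a given shift $\mathbf S$. The samples are $\boldsymbol\Phi\mathbf x$, where each row of the *sampling matrix* $\boldsymbol\Phi$ is $\mathbf e_i^T\mathbf T^l$ for some time $l\ge0$. With $K$ samples the interpolator is $\mathbf U(\boldsymbol\Phi\mathbf U)^{-1}$. Its quality is measured by

$$\operatorname{err}(\boldsymbol\Phi):=\|\boldsymbol\Phi\|^2\,\|(\boldsymbol\Phi\mathbf U)^{-1}\|_F^2,\tag{1}$$

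which is infinite if $\boldsymbol\Phi\mathbf U$ is singular.

This is the mean square error under unit white noise in the observations, once $\boldsymbol\Phi$ is scaled to norm one. The scaling prevents any gain from mere amplification. The quantity (1) also bounds the error $\|(\boldsymbol\Phi\mathbf U)^{-1}\boldsymbol\Phi\|_F^2$ under unit white noise in the signal.

### A. Aggregating with the shift that defines the frequencies

When $\mathbf T=\mathbf S$, the conditions of [1] cannot be weakened. An eigenvector that vanishes at $i$ gives zero samples, and two eigenvectors with the same eigenvalue give linearly dependent samples. Even when the conditions hold, the error can be very large. The following is an elementary form of the phenomenon in [7].

**Proposition 1.** *Let $\mathbf T$ be Hermitian, let the $K$ sampling times form an arithmetic progression, and put $m=\lfloor (K-1)/2\rfloor$. Then $\operatorname{err}(\boldsymbol\Phi)\ge\frac12\binom{2m}{m}\ge c\,2^K/\sqrt K$.*

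*Proof.* The rows of $\boldsymbol\Phi$ are $\mathbf b^T\mathbf H^l$, $0\le l<K$, for some vector $\mathbf b$ and Hermitian $\mathbf H$. Let $\mathbf a$ hold the coefficients of $(1-z^2)^m$, so that $\|\mathbf a\|^2=\binom{2m}m$. Since $(1-\lambda^2)^{2m}\le1+\lambda^{4m}$ for real $\lambda$,
$$\|\mathbf a^T\boldsymbol\Phi\|^2\le\|\mathbf b\|^2+\|\mathbf b^T\mathbf H^{2m}\|^2\le2\|\boldsymbol\Phi\|^2.$$
The claim follows from $\|\mathbf a\|\le\|\mathbf a^T\boldsymbol\Phi\|\,\|(\boldsymbol\Phi\mathbf U)^{-1}\|$. ∎

This covers every admissible selection matrix of [1, Remark 1].

### B. Aggregating along a tree

Fix a shortest-path spanning tree directed toward $i$, and let $h_v\le R$ be the depth of $v$. Write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$, and put $\mathcal P_v=\{u:u\preceq v\}$. Let $A_{uv}=1$ if $u$ is the parent of $v$, and $A_{uv}=0$ otherwise. Given self-weights $d_v$, define
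$$\mathbf T_0=\mathbf A+\operatorname{diag}(\mathbf d),\qquad p_v(z)=\prod_{u\preceq v}(z-d_u),\qquad p_v^-(z)=\frac{p_v(z)}{z-d_v}.$$
For large $|z|$, back substitution gives
$$\sum_{l\ge0}[\mathbf T_0^l]_{uv}\,z^{-l-1}=[(z\mathbf I-\mathbf T_0)^{-1}]_{uv}=\frac{p_u^-(z)}{p_v(z)}\quad(u\preceq v),\tag{2}$$
and the other entries vanish. On a path, this is Opitz's relation between bidiagonal matrices and divided differences [13].

For nonzero gains $g_v$, the matrix $\mathbf T=\operatorname{diag}(\mathbf g)^{-1}\mathbf T_0\operatorname{diag}(\mathbf g)$ is also a shift, and
$$g_i[\mathbf T^l]_{iv}=g_v[\mathbf T_0^l]_{iv}.\tag{3}$$

## III. Sampling of bandlimited graph signals with designed weights

The first design has two parts. We find a family of sampling matrices that every graph can approximate, and then choose a good member of that family.

### A. Attainable sampling matrices

Suppose that deeper nodes have slightly larger self-weights in modulus. As in the power method, the response to each node is then eventually dominated by that node's own mode.

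**Lemma 1.** *Let $L\ge1$ be an integer and $0<\eta\le1$. For each node $v$, let $w_v\ne0$ and $|\omega_v|=1$. There are a shift $\mathbf T$, a scalar $\gamma\ne0$ and a time $n_0\le C\eta^{-1}LR^2\log(2LR/\eta)$ such that*
$$\big|\gamma[\mathbf T^{n_0+l}]_{iv}-w_v\omega_v^l\big|\le\eta|w_v|\qquad(v\in\mathcal N,\ 0\le l<L).$$

*Proof.* Put
$$\delta=\frac{\eta}{4LR},\qquad d_v=\omega_ve^{\delta h_v},\qquad n_0=\Big\lceil\delta^{-1}\Big(R\log\frac3\delta+\log\frac{4R}\eta\Big)\Big\rceil.$$
For distinct $u,u'\in\mathcal P_v$ we have $\delta\le|d_u-d_{u'}|\le3$. Partial fractions in (2) therefore give
$$[\mathbf T_0^n]_{iv}=\sum_{u\preceq v}\frac{d_u^n}{p_v'(d_u)}.$$
Choose $g_v=w_vp_v'(d_v)d_v^{-n_0}$ and $\gamma=g_i$. By (3),
$$\frac{\gamma[\mathbf T^{n_0+l}]_{iv}}{w_v}=d_v^l+\sum_{u\prec v}d_u^l\Big(\frac{d_u}{d_v}\Big)^{n_0}\frac{p_v'(d_v)}{p_v'(d_u)}.$$
Here $|d_v^l-\omega_v^l|\le e^{\eta/4}-1\le\eta/2$. The sum has modulus at most $2Re^{-\delta n_0}(3/\delta)^R\le\eta/2$. ∎

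### B. Recovery from $K$ consecutive samples

Lemma 1 lets us approximate $\mathbf F_K\mathbf W$ whenever $\mathbf W$ has at most one nonzero entry per column. Such matrices $\mathbf W$ appear as weighted measurements over a partition of the nodes [15]. They also appear in sketching, where oblivious embeddings of this form need on the order of $K^2$ rows [14]. Here only $K$ rows are available. The next lemma extends the maximal-volume argument for row selection [16] to these matrices.

**Lemma 2.** *There is a $K\times N$ matrix $\mathbf W$, with unit rows and at most one nonzero entry per column, such that $\|(\mathbf W\mathbf U)^{-1}\|_F\le K$.*

*Proof.* The matrices of the stated form constitute a compact set. Choose $\mathbf W$ in this set to maximize $|\det\mathbf W\mathbf U|$. The maximum is positive because $\mathbf U$ has $K$ independent rows. Put $\mathbf Y=\mathbf U(\mathbf W\mathbf U)^{-1}$. Then $\mathbf W\mathbf Y=\mathbf I$, and $|\det\mathbf W'\mathbf Y|\le1$ for every competitor $\mathbf W'$.

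Let $\mathbf w_k$ be the rows of $\mathbf W$ and $\mathbf y_k$ the columns of $\mathbf Y$. Partition the nodes into $K$ classes so that $\mathbf w_k$ is supported on class $k$. Replacing $\mathbf w_k$ by another unit row $\mathbf w'$ supported on that class gives the determinant $\mathbf w'\mathbf y_k$. Hence $\mathbf y_k$ has norm at most one on class $k$. Since $\mathbf w_k\mathbf y_k=1$, equality holds in the Cauchy–Schwarz inequality, and
$$Y_{vk}=\overline{W_{kv}}\quad\text{for $v$ in class $k$}.\tag{4}$$

Now let $v$ belong to class $m\ne k$, and put $a=W_{mv}$ and $b=Y_{vk}$. We claim that $|b|\le|a|$. If $|a|=1$, then $0=\mathbf w_m\mathbf y_k=ab$, so $b=0$. Otherwise put $\beta=\sqrt{1-|a|^2}$ and move $v$ to class $k$:
$$\mathbf w_m'=(\mathbf w_m-a\mathbf e_v^T)/\beta,\qquad \mathbf w_k'=s\mathbf w_k+t\mathbf e_v^T,\qquad |s|^2+|t|^2=1.$$
Only rows $m$ and $k$ of $\mathbf W'\mathbf Y$ differ from the identity. By (4),
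$$\det\mathbf W'\mathbf Y=\det\begin{pmatrix}\beta&-ab/\beta\\ t\bar a&s+tb\end{pmatrix}=s\beta+tb/\beta.$$
Maximizing over $s,t$ gives $\beta^2+|b|^2/\beta^2\le1$, which proves the claim.

The claim and (4) give $\|\mathbf y_k\|^2\le\|\mathbf W\|_F^2=K$ for every $k$. Thus $\|(\mathbf W\mathbf U)^{-1}\|_F^2=\|\mathbf Y\|_F^2\le K^2$. ∎

The two lemmas yield the first main result.

**Proposition 2.** *For every $\mathbf U$ and $0<\varepsilon\le1$, there are a shift $\mathbf T$ and a time*
$$n_0\le C\varepsilon^{-1}K^{5/2}R^2\log(2KR/\varepsilon)$$
*such that the $K$ samples $[\mathbf T^{n_0}\mathbf x]_i,\dots,[\mathbf T^{n_0+K-1}\mathbf x]_i$ determine every $\mathbf x$ in the range of $\mathbf U$, with*
$$\operatorname{err}(\boldsymbol\Phi)\le(1+\varepsilon)K^2.$$

*Proof.* Take $\mathbf W$ from Lemma 2 and put $\mathbf B=\mathbf F_K\mathbf W$. The rows of $\mathbf W$ are orthonormal, so $\|\mathbf B\|=1$ and $\|\mathbf B\|_F=\sqrt K$. Also $\|(\mathbf B\mathbf U)^{-1}\|_F\le K$.

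Each column of $\mathbf B$ has the form $(w_v\omega_v^l)_{0\le l<K}$ with $|\omega_v|=1$. Replace the vanishing $w_v$ by sufficiently small nonzero numbers, and apply Lemma 1 with $L=K$ and $\eta=\varepsilon/(20K^{3/2})$. This gives $\gamma\boldsymbol\Phi=\mathbf B+\mathbf E$ with
$$\|\mathbf E\|_F\le2\eta\sqrt K=\varepsilon/(10K).$$
Hence $\|\gamma\boldsymbol\Phi\|\le1+\varepsilon/10$. Moreover,
$$(\gamma\boldsymbol\Phi\mathbf U)^{-1}=\big(\mathbf I+(\mathbf B\mathbf U)^{-1}\mathbf E\mathbf U\big)^{-1}(\mathbf B\mathbf U)^{-1}$$
exists and has Frobenius norm at most $K/(1-\varepsilon/10)$. Since (1) is invariant under scaling,
$$\operatorname{err}(\boldsymbol\Phi)\le K^2\Big(\frac{1+\varepsilon/10}{1-\varepsilon/10}\Big)^2\le(1+\varepsilon)K^2.\qquad∎$$

### C. A lower bound

A sparse graph has too few weights to align its sampling matrix with every subspace. This remains true for the space-shift sampling of [1, Sec. VI], in which the samples may come from different nodes.

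Two standard facts are needed.

- A family of $s\ge n$ real polynomials of degree at most $D$ in $n$ variables has at most $(50Ds/n)^n$ sign patterns in $\{-,0,+\}^s$ [17, Thm. 6.2.1].
- A function on the unitary group of order $N$ that is $1$-Lipschitz in the Frobenius norm exceeds its Haar mean by $t$ with probability at most $e^{-Nt^2/12}$ [18].

**Proposition 3.** *Let $N\ge K^2$, let $L\ge1$ be an integer, and put $\bar d=1+|\mathcal E|/N$. There is a matrix $\mathbf U$ with the following property. For every shift $\mathbf T$ and every $\boldsymbol\Phi$ made of $K$ rows $\mathbf e_v^T\mathbf T^l$, with arbitrary nodes $v$ and times $l\le L$,*
$$\operatorname{err}(\boldsymbol\Phi)\ge\frac{cK^2}{\bar d\log(2NL)}.$$

*Proof.* Only matrices $\boldsymbol\Phi$ of rank $K$ matter. Let $\mathbf P=\boldsymbol\Phi^H(\boldsymbol\Phi\boldsymbol\Phi^H)^{-1}\boldsymbol\Phi$. We have $\boldsymbol\Phi=\boldsymbol\Phi\mathbf P$ and $K\le\|\boldsymbol\Phi\mathbf U\|_F\|(\boldsymbol\Phi\mathbf U)^{-1}\|_F$, so
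$$\operatorname{err}(\boldsymbol\Phi)\ge K^2/\|\mathbf P\mathbf U\|_F^2.\tag{5}$$

Fix one of the at most $(N(L+1))^K$ choices of nodes and times. The real and imaginary parts of the entries of $\mathbf P$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2KL$ in at most $2\bar dN$ real variables, with the common positive denominator $\det\boldsymbol\Phi\boldsymbol\Phi^H$. Compare each of them with every multiple of $N^{-2}$ in $[-1,1]$. Two projectors for which all comparisons agree are within Frobenius distance $2/N$.

By the sign-pattern bound, there is therefore a family of at most $\exp(C\bar dN\log(2NL))$ rank-$K$ projectors that comes within Frobenius distance one of every possible $\mathbf P$.

Let $\mathbf U$ consist of $K$ columns of a Haar unitary matrix. For fixed $\mathbf P$, the function $\|\mathbf P\mathbf U\|_F$ is $1$-Lipschitz and has mean at most $K/\sqrt N\le1$. Concentration and a union bound over the family give a $\mathbf U$ with $\|\mathbf P\mathbf U\|_F^2\le C\bar d\log(2NL)$ for every possible $\mathbf P$. Now apply (5). ∎

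### D. Discussion

Proposition 2 allows repeated eigenvalues and eigenvectors that vanish at $i$. Its error does not depend on $N$, which selection sampling cannot achieve. Indeed, if the rows of $\mathbf U$ have equal norms, as on the cycle, then (5) gives an error of at least $N$ for any $K$ selected nodes.

For bounded average degree, $N\ge K^2$ and polynomially many rounds, Proposition 3 shows that $K^2$ is optimal up to a factor $O(\log N)$. This concerns the worst subspace, which need not be spanned by eigenvectors of a shift on $\mathcal G$.

The design has costs. The node must wait $n_0$ rounds, and the weights depend on $\mathbf U$. The gains $g_v$ can also span an exponential range, so Proposition 2 gives no guarantee against noise added to intermediate messages. The next design avoids all three costs.

## IV. Sampling within the first $N$ aggregations

We now use $\mathbf T_0$ itself, with the $N$-th roots of unity as self-weights. By (2), the task is to assign them so that the products along all paths $\mathcal P_v$ are controlled. For a single path this is the purpose of Leja ordering in Newton interpolation [19], [20]. On a tree, one assignment must serve many overlapping paths while using each root exactly once. We construct it by splitting the nodes and the roots in parallel.

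### A. Splitting the tree

A *hierarchy* is obtained by splitting $\mathcal N$ repeatedly into two nonempty sets until only singletons remain. The sets that occur are its *cells*. A set *cuts* a cell if it contains some but not all of the cell's nodes. The telescoping count below follows the idea of biased path decompositions [21].

**Lemma 3.** *There is a hierarchy such that:*

*i) a cell five generations below a cell $Q$ has at most $\frac23|Q|$ nodes;*

*ii) every $\mathcal P_v$ cuts at most $C\log N$ cells.*

*Proof.* We first allow splits into at most four nonempty parts, and use two kinds of cells.

A *forest cell* is closed under taking descendants, and $\mathcal N$ is the first such cell. To split a forest cell $Q$ with $|Q|\ge2$, list its nodes in depth-first preorder and let $m$ be the node in position $\lceil|Q|/2\rceil$. The *spine* $I$ consists of $m$ and its ancestors in $Q$, and it is a path. The other parts are the nodes before $m$ that are not in $I$, and the nodes after $m$. Both are forest cells of size at most $|Q|/2$.

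Give each $u\in I$ a weight $a(u)\ge1$, equal to the number of nodes $w$ for which $u$ is the deepest element of $I\cap\mathcal P_w$. The total weight $a(I)$ is the size of the subtree rooted at the top of $I$.

A *path cell* is a segment of a spine, starting with the whole spine. Split a path cell with at least two nodes at its middle and on both sides of a weighted median node. Each part has at most two thirds of the nodes. Each part that is not a singleton has at most half of the weight.

The path $\mathcal P_v$ meets a forest cell only if that cell contains $v$. It therefore meets at most $1+\log_2N$ forest cells. Let $I_1,\dots,I_r$ be the spines that it meets, in order from the root, so that $r\le1+\log_2N$. Its intersection with $I_k$ is an initial segment, ending at some node $u_k$. A cut path cell in $I_k$ must contain $u_k$, so there are at most
$$1+\log_2\big(a(I_k)/a(u_k)\big)$$
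such cells. Every node in the subtree rooted at the top of $I_{k+1}$ is counted by $a(u_k)$. Thus $a(I_{k+1})\le a(u_k)$, and the logarithms sum to at most $\log_2N$.

Finally, replace each split by at most two generations of binary splits. This at most triples the number of cut cells, which proves ii). Five binary generations contain two complete original splits, and two such splits reduce the size to at most two thirds. This proves i). ∎

### B. Splitting the roots of unity

Identify the unit circle with $[0,1)$ through $t\mapsto e^{2\pi\mathrm jt}$. For a finite set $X\subset[0,1)$, put $n_X(t)=|X\cap[0,t]|$. Call $X$ *regular* if $\big|n_X(t)-|X|t\big|\le30$ on $[0,1]$. Consecutive points of a regular set are at most $60/|X|$ apart, and an arc of length $y$ contains at most $|X|y+C$ of its points.

For $\tau\in[0,1)$ and $0<s\le1$, define
$$f_s(t)=\tfrac12\log\big(s^2+|e^{2\pi\mathrm jt}-e^{2\pi\mathrm j\tau}|^2\big).$$
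For $X'\subseteq X$ and $\alpha=|X'|/|X|$, put
$$\psi_{X',X}=n_{X'}-\alpha n_X,\qquad J_{X',X}(t)=\int_0^t\psi_{X',X},$$
$$D_{X',X}(s)=\sum_{x\in X'}f_s(x)-\alpha\sum_{x\in X}f_s(x).$$
All three change sign when $X'$ is replaced by $X\setminus X'$. Subscripts are omitted when they are clear.

**Lemma 4.** *Let $X$ be regular with $M$ points, and let $1\le m\le M/2$ be an integer. There is a random $m$-point subset $X'$ such that $|\psi|\le2$ always, and such that for every $\tau$,*
$$\mathbb E\,e^{cD^*}\le C,\qquad\text{where }D^*:=\sup_{1/M\le s\le1}|D(s)|.$$

*Proof.* **Step 1: balanced splits.** Suppose that $\frac14\le\alpha=m/M\le\frac12$. We construct a subset with
$$|\psi|<1,\qquad|J|\le240/M,\tag{6}$$
by a feedback rule of the kind used in second-order sigma-delta quantization [22].

Visit the points $x_1<\dots<x_M$ in order. Put $\psi_0=0$. Set $\psi_k=\psi_{k-1}+1-\alpha$ if $x_k$ is accepted, and $\psi_k=\psi_{k-1}-\alpha$ otherwise. At least one choice keeps $|\psi_k|<1$. If only one does, make it. If both do, accept exactly when $J(x_k)<0$, a quantity determined by the earlier choices. The final value $\psi_M$ is an integer, hence zero, so exactly $m$ points are accepted.

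If $J(x_k)\ge0$, the rule gives $\psi_k\le\max(0,\psi_{k-1}-\alpha)$. In a maximal run of such indices, at most the first three values $\psi_k$ are therefore positive. At the start of the run $J\le60/M$, so $J\le240/M$ throughout it. If $J(x_k)<0$, then $\psi_k\ge\min(0,\psi_{k-1}+1-\alpha)$, and the same argument gives $J\ge-240/M$. Since $J$ is linear between points, (6) follows.

**Step 2: arbitrary splits.** Choose an integer $r\ge0$ with $M/4<2^rm\le M/2$. Starting from $X_0=X$, use Step 1 to select $X_1$ with $2^rm$ points. Then halve $r$ times by Step 1, each time keeping one half according to a fair coin. Let $X'=X_{r+1}$. All these sets are regular because $30/2+1\le30$.

We have
$$\psi_{X',X}=\sum_{k=1}^{r+1}\frac m{|X_k|}\psi_{X_k,X_{k-1}},$$
and the coefficients sum to less than two. Hence $|\psi|\le2$ and $|J|\le C/m$. Each point belongs to $X'$ with probability at most $2^{-r}<4m/M$.

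**Step 3: bounding $D$.** Let $\rho(t)$ be the distance from $t$ to $\tau$ modulo one. The argument of the logarithm in $f_s$ is $s^2+4\sin^2\pi\rho$. It follows that $|f_s'|\le C/s$ and $|f_s''|\le C/(s+\rho)^2$. Two integrations by parts give
$$D(s)=-\int_0^1f_s'\psi=-f_s'(1)J(1)+\int_0^1f_s''J.$$
Thus $|D(s)|\le C/(ms)\le C$ for $s\ge1/m$.

For $1/M\le s\le1/m$,
$$0\le f_{1/m}-f_s\le H:=\tfrac12\log\Big(1+\frac{m^{-2}}{M^{-2}+\rho^2}\Big).$$
Consequently,
$$D^*\le C+\sum_{x\in X'}H(x)+\alpha\sum_{x\in X}H(x).$$
By regularity of $X$, the last term is at most
$$C\alpha\sum_{k\ge0}\log\Big(1+\frac{\alpha^{-2}}{1+k^2}\Big)\le C.$$
By regularity of $X'$, its points with $\rho\ge1/m$ contribute at most $C\sum_{k\ge1}k^{-2}$. At most $C$ points of $X'$ remain. Each contributes at most $1+\Theta$, where
$$\Theta=\log^+\frac1{m\max(\rho_0,1/M)},\qquad\rho_0=\min_{x\in X'}\rho(x).$$
Therefore $D^*\le C(1+\Theta)$.

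For $y\ge1/M$, at most $CMy$ points of $X$ have $\rho\le y$. The inclusion probabilities from Step 2 give $\Pr(\rho_0\le y)\le Cmy$. Hence $\Pr(\Theta>t)\le Ce^{-t}$ for $t\ge0$, and the moment bound follows. ∎

### C. Assigning the self-weights

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Every rooted tree with $N\ge2$ nodes admits a bijection $v\mapsto d_v$ onto the $N$-th roots of unity such that, with $q_v(z)=(z^N-1)/p_v(z)$,*
$$|p_v(z)|\le N^{C_0},\qquad|q_v(z)|\le N^{C_0}\qquad(v\in\mathcal N,\ |z|=1).$$

*Proof.* Use the hierarchy of Lemma 3. We give each cell $Q$ a set $X_Q$ of $|Q|$ points, starting with $X_{\mathcal N}=\{k/N:0\le k<N\}$. At each split, apply Lemma 4 with fresh randomness to choose the set of the smaller child. The other child receives the complement. The singleton cells define the bijection.

This procedure requires every $X_Q$ to be regular. For a chain of successive cells $\mathcal N=Q_0\supset\dots\supset Q_r=B$ and any function $f$, telescoping gives
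$$\sum_{X_B}f=\frac{|B|}N\sum_{X_{\mathcal N}}f+\sum_{k=1}^r\frac{|B|}{|Q_k|}\Big(\sum_{X_{Q_k}}f-\frac{|Q_k|}{|Q_{k-1}|}\sum_{X_{Q_{k-1}}}f\Big).\tag{7}$$
Take $f$ to be the indicator of $[0,t]$. By Lemma 3 i),
$$\big|n_{X_B}(t)-|B|t\big|\le2\sum_{k=0}^r\frac{|B|}{|Q_k|}\le2\cdot5\sum_{k\ge0}(2/3)^k=30.$$
Regularity thus holds by induction.

Fix $v$ and $z=e^{2\pi\mathrm j\tau}$, and let $\mathcal P$ be $\mathcal P_v$ or its complement. Both sets cut the same cells. The set $\mathcal P$ is the disjoint union of at most $C\log N$ maximal uncut cells $B$, and
$$\log\prod_{u\in\mathcal P}|z-d_u|\le\sum_B\sum_{x\in X_B}f_{1/|B|}(x).$$

Apply (7) to each inner sum, with $s=1/|B|$. To bound its first term, choose $\lambda\ge1$ with $(\lambda-1)^2=\lambda s^2$. Then $\log\lambda\le s$ and $f_s(t)=\log|\lambda-e^{2\pi\mathrm j(t-\tau)}|-\frac12\log\lambda$. Hence
$$\sum_{X_{\mathcal N}}f_s=\log|\lambda^N-z^{-N}|-\frac N2\log\lambda\le\log2+\frac{Ns}2,$$
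and the first term of (7) is at most two.

Let $D_Q^*$ be the variable of Lemma 4 for the split of $Q$. Since $s\ge1/|Q_{k-1}|$, the $k$-th parenthesis in (7) has modulus at most $D^*_{Q_{k-1}}$. Every such cell $Q_{k-1}$ is cut. For each child $Q'$ of a cut cell, disjointness gives $\sum_{B\subseteq Q'}|B|/|Q'|\le1$. Summing over $B$, we obtain
$$\log\max\big(|p_v(z)|,|q_v(z)|\big)\le C\log N+2\sum_{Q\text{ cut}}D_Q^*.\tag{8}$$

The family of cut cells is deterministic and has at most $C\log N$ members. Reveal their splits from the top down and apply Lemma 4 conditionally at each one. This gives
$$\mathbb E\exp\Big(c\sum_{Q\text{ cut}}D_Q^*\Big)\le N^C.$$
By Markov's inequality, there is an absolute constant $C_1$ such that the right side of (8) exceeds $C_1\log N$ with probability at most $N^{-10}$.

Take a union bound over the $N$ nodes and over $8N$ equally spaced values of $z$. Since $8N^{-8}<1$, some assignment satisfies all these bounds. Bernstein's inequality states that $\max|p'|\le N\max|p|$ on the unit circle when $\deg p\le N$. It extends the bounds to the whole circle, at the cost of a factor $(1-\pi/8)^{-1}<2$. ∎

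We can now prove the second main result.

**Proposition 4.** *With the self-weights of Lemma 5, the shift $\mathbf T_0$ has the following properties.*

*i) $\mathbf T_0^N=\mathbf I$, and $\|\mathbf T_0^l\|\le N^C$ for all $l$.*

*ii) The matrix $\boldsymbol\Omega$ with rows $\mathbf e_i^T\mathbf T_0^l$, $0\le l<N$, satisfies $\|\boldsymbol\Omega\|\le N^C$ and $\|\boldsymbol\Omega^{-1}\|\le N^C$.*

*iii) For every $K$ and every $\mathbf U$, some $K$ rows of $\boldsymbol\Omega$ form a matrix $\boldsymbol\Phi$ with $\operatorname{err}(\boldsymbol\Phi)\le N^C$. If every node value is perturbed by at most $\zeta$ in every round, the interpolated signal has error at most $N^C\zeta$.*

*Proof.* The eigenvalues of $\mathbf T_0$ are the distinct $N$-th roots of unity, so $\mathbf T_0^N=\mathbf I$. The right side of (2) equals $p_u^-q_v/(z^N-1)$, and its numerator has degree less than $N$. Each nonzero entry of $\mathbf T_0^l$ is therefore a coefficient of some $p_u^-q_v$. The polynomial $p_u^-$ is either $1$ or $p_{u'}$ for the parent $u'$ of $u$. By Lemma 5, the entry has modulus at most $N^{2C_0}$. This proves i) and the bound on $\|\boldsymbol\Omega\|$.

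Define $Z_{uv}=p_u^-(d_v)$ for $u\preceq v$, and $Z_{uv}=0$ otherwise. For $u\prec v$,
$$[\mathbf T_0\mathbf Z]_{uv}=d_up_u^-(d_v)+p_u(d_v)=d_vZ_{uv}.$$
The equality $[\mathbf T_0\mathbf Z]_{uv}=d_vZ_{uv}$ is immediate for the other entries. Since $Z_{iv}=1$, it follows that $[\boldsymbol\Omega\mathbf Z]_{lv}=d_v^l$. Thus $\boldsymbol\Omega\mathbf Z/\sqrt N$ is unitary, and
$$\|\boldsymbol\Omega^{-1}\|=\|\mathbf Z\|/\sqrt N\le N^{C_0+1/2}.$$
This completes ii).

For iii), choose the $K$ rows that maximize $|\det\boldsymbol\Phi\mathbf U|$. By Cramer's rule, all entries of $\boldsymbol\Omega\mathbf U(\boldsymbol\Phi\mathbf U)^{-1}$ have modulus at most one. Hence $\|(\boldsymbol\Phi\mathbf U)^{-1}\|_F\le N\|\boldsymbol\Omega^{-1}\|$, while $\|\boldsymbol\Phi\|\le\|\boldsymbol\Omega\|$. This bounds (1). Each sample is affected by at most $N^2$ perturbations, and each is multiplied by an entry of a power of $\mathbf T_0$. Part i) gives the last claim. ∎

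**Remark 1.** The matrix $\boldsymbol\Omega\mathbf T_0\boldsymbol\Omega^{-1}$ is a cyclic permutation. The equivalence with time-domain sampling, observed in [1] for the directed cycle, therefore extends to every graph considered here, through a polynomially conditioned change of basis.

**Remark 2.** The exponent in Proposition 4 has not been optimized, and the proof gives a large value. Polynomial growth cannot be avoided. On any tree, Proposition 3 with $K=\lfloor\sqrt N\rfloor$ and $L=N$ gives a subspace with error at least $cN/\log N$.

## V. Recovery when the support is unknown

Let $\mathbf x=\mathbf V\widehat{\mathbf x}$, where $\mathbf V$ is a known invertible matrix and $\widehat{\mathbf x}$ has at most $K\le N/2$ nonzero entries in unknown positions. The restricted isometry constant $\delta_{2K}$ of a matrix $\mathbf B$ is the least $\delta$ such that $\big|\|\mathbf B\mathbf a\|^2-1\big|\le\delta$ for all unit vectors $\mathbf a$ with at most $2K$ nonzero entries.

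We use the following consequence of [23]. If an $N\times N$ unitary matrix has entries of modulus at most $\mu/\sqrt N$, then some $M\le C\mu^2K\log^3N$ of its rows, possibly repeated and scaled by $\sqrt{N/M}$, have $\delta_{2K}\le1/5$.

**Proposition 5.**

*i) For every invertible $\mathbf V$, there is a shift for which the $2K$ samples at node $i$ and times $R,\dots,R+2K-1$ determine every such $\mathbf x$.*

*ii) For every unitary $\mathbf V$, there are a shift, a scalar $\gamma$, and $M\le CK\log^4N$ sampling times at node $i$, possibly repeated, such that $\gamma\boldsymbol\Phi\mathbf V$ has $\delta_{2K}\le1/3$. All these times are at most $CN^{3/2}R^2\log N$.*

*Proof.* i) By (2), for $l\ge R$ the entry $[\mathbf T_0^l]_{iv}$ is monic of degree $l-h_v$ in $d_v$. It involves only the variables $d_u$ with $u\preceq v$.

Consider the minor with times $R,\dots,R+m-1$ and any set $Q$ of $m$ nodes. If $v$ is a deepest node of $Q$, then $d_v$ occurs only in column $v$. The coefficient of $d_v^{R+m-1-h_v}$ is, up to sign, the corresponding minor for $Q\setminus\{v\}$. By induction, each such minor is a nonzero polynomial. Fix $\mathbf d$ so that all these minors $\Delta_Q$ with $|Q|=2K$ are nonzero.

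Let $\mathcal K$ be a set of $2K$ frequencies. By (3) and the Cauchy–Binet formula,
$$\det(g_i\boldsymbol\Phi\mathbf V_{\mathcal K})=\sum_{|Q|=2K}\Delta_Q\det(\mathbf V_{Q,\mathcal K})\prod_{v\in Q}g_v.$$
This is a nonzero polynomial in $\mathbf g$, because its monomials are distinct and $\mathbf V_{\mathcal K}$ has full column rank. Choose nonzero gains at which none of these finitely many polynomials vanishes. Two distinct $K$-sparse signals then have different samples.

ii) We flatten the basis with random signs, as in [25]. By Hoeffding's inequality and a union bound, there are signs $w_v$ for which all entries of $\mathbf F_N\operatorname{diag}(\mathbf w)\mathbf V$ have modulus at most $C\sqrt{\log N/N}$. The quoted result provides indices $0\le l_1,\dots,l_M<N$ such that $\mathbf B\mathbf V$ has $\delta_{2K}\le1/5$. Here $B_{mv}=w_v\omega_v^{l_m}/\sqrt M$, and the $\omega_v$ are the $N$-th roots of unity.

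Apply Lemma 1 with $L=N$ and $\eta=1/(20\sqrt N)$, and sample at the times $n_0+l_m$. After rescaling $\gamma$, we have $\|\gamma\boldsymbol\Phi-\mathbf B\|_F\le1/20$. On unit $2K$-sparse vectors, $\gamma\boldsymbol\Phi\mathbf V$ therefore produces norms between $\sqrt{0.8}-0.05$ and $\sqrt{1.2}+0.05$. Their squares lie in $[2/3,4/3]$. ∎

Part i) keeps the sample count of [1, Prop. 2] without its spectral conditions. Part ii) supplies the restricted isometry property that [1, Sec. V] identified as difficult to establish. Since $1/3<4/\sqrt{41}$, the recovery theorem [24, Thm. 6.12] applies. If the scaled samples carry noise of norm at most $\zeta$, minimizing the $1$-norm subject to a residual of at most $\zeta$ recovers $\widehat{\mathbf x}$ with error at most $C\zeta$.

## VI. Conclusions

The spectral conditions and the exponential noise amplification of aggregation sampling can both be removed by choosing the weights. One node and $K$ consecutive samples achieve an error of $(1+\varepsilon)K^2$ on any $K$-dimensional signal space. A single shift with weights of modulus one achieves a polynomial error for all signal spaces within $N$ rounds. The logarithmic gap between Propositions 2 and 3 remains open, as does the best exponent in Proposition 4.
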